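# Staggered Refreshes Yield the Optimal Contraction per Pass in Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, the factor by which each pass over the data can reduce the error when minimizing a strongly convex sum of $n$ smooth convex functions with condition number $\kappa\ll n$. Hannah, Liu, O'Connor and Yin showed that SVRG contracts the error by $\mathcal O((\kappa/n)^{1/4})$ per pass, and that oblivious linear methods cannot beat order $(\kappa/n)^2$. We prove that the optimal factor, over all randomized algorithms, is
$$\Theta\Big(\frac{\kappa}{n\ln(n/\kappa)}\Big).$$
In particular, it is smaller than $\kappa/n$. It is attained by a version of SAGA in which each stored gradient is refreshed by its own nearly periodic clock with heavy-tailed jitter. The main step of the proof shows that the objective cannot concentrate its error on the components that are about to be refreshed. For nonconvex components we obtain the same tight result with $\kappa^2$ in place of $\kappa$.

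## 1 Introduction

Many learning problems ask for the minimizer $x^*$ of
$$F(x)=f(x)+\psi(x)=\frac1n\sum_{i=1}^nf_i(x)+\psi(x).\tag{1.1}$$
Here $f_i$ is convex and $L_i$-smooth, $\psi$ is a known convex function, and $F$ is $\mu$-strongly convex. The condition number is $\kappa=\sum_iL_i/(n\mu)$. An oracle call returns the value and gradient of one $f_i$ at one point, and a **pass** is $n$ calls. Starting from $x_0\in\operatorname{dom}\psi$, we want a point $\hat x$ with
$$\mathbb E[F(\hat x)-F(x^*)]\le\epsilon\Delta,\qquad\Delta=F(x_0)-F(x^*).\tag{1.2}$$
Let $K(\epsilon)$ be the least worst-case expected number of calls with which a randomized algorithm can guarantee (1.2) in every dimension.

SVRG (Johnson and Zhang 2013) and SAGA (Defazio et al. 2014) need $\mathcal O(\ln(1/\epsilon))$ passes when $\kappa=\mathcal O(n)$. Lan and Zhou (2018) proved that this is optimal under the **span assumption**, which confines the iterates to the span of component gradients with IID indices. Hannah et al. (2018) discovered that SVRG escapes this bound. With suitable parameters it has complexity
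$$\mathcal O\Big(n+\frac{n\ln(1/\epsilon)}{1+\ln(n/\kappa)}\Big),\qquad\kappa\le n.\tag{1.3}$$
They also proved a lower bound of this order for the oblivious $p$-CLI methods of Arjevani and Shamir (2016). Song et al. (2020) attained (1.3) with the accelerated method VRADA, and Han et al. (2024) gave further lower bounds for linear-span methods. The lower bound of Woodworth and Srebro (2016) covers all randomized algorithms, but does not match (1.3) when $\kappa\ll n$.

These results leave the convergence rate undetermined up to a power. Say that a method has **contraction $\rho$ per pass** if it uses $(1+o(1))\,n\ln(1/\epsilon)/\ln(1/\rho)$ calls as $\epsilon\to0$. An epoch in Hannah et al. (2018) costs at least $2n$ calls and contracts by $\mathcal O(\sqrt{\kappa/n})$. A VRADA epoch with $m$ inner steps costs at least $n+m$ calls and contracts by $(1+\sqrt{m/(2\kappa)})^{-1}$. Up to constant factors, the bounds compare as follows.

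| Result | Type | Contraction per pass |
|---|---|---|
| Hannah et al. (2018) | upper bound | $(\kappa/n)^{1/4}$ |
| Song et al. (2020) | upper bound | $(\kappa/n)^{1/2}$ at best |
| Hannah et al. (2018) | lower bound, oblivious $p$-CLI methods | $(\kappa/n)^2$ |
| **Theorem 1** | upper bound | $\kappa/(n\ln(n/\kappa))$ |
| **Theorem 2** | lower bound, all randomized algorithms | $\kappa/(n\ln(n/\kappa))$ |

Theorems 1 and 2, stated in Section 2, combine as follows.

**Corollary 1.** *There are absolute constants $C,\lambda_0$ such that, if $\kappa\ge2$, $\lambda=\ln(n/\kappa)\ge\lambda_0$ and $0<\epsilon<1$, then*
$$\frac{n\ln(1/\epsilon)}{\lambda+\ln\lambda+C}-Cn\;\le\;K(\epsilon)\;\le\;\frac{n\ln(1/\epsilon)}{\lambda+\ln\lambda-C}+Cn.$$

Thus both the leading term and the second term of the optimal exponent are determined exactly. The optimal method takes no full gradient after its initialization. Section 3 explains where the term $\ln\lambda$ comes from, and Section 4 treats nonconvex components. The proofs are in the appendices. Our absolute constants are large, and we make no claim about practical speed.

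## 2 Optimal Convex SAGA

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L_i$-Lipschitz gradient, with $L_i>0$. The function $\psi$ is proper, closed and convex, and $F$ is $\mu$-strongly convex.

**Assumption 2.** Each $f_i$ is convex.

Put $\delta=\kappa/n$ and $\lambda=\ln(1/\delta)$. Divide $F$ by $\mu$, so that $\mu=1$.

To handle unequal constants, split $f_i/n$ into $\lceil L_i/(n\lambda\delta)\rceil$ equal pieces. This gives $f=\sum_{j=1}^Ng_j$, and one oracle call evaluates one $\nabla g_j$. Let $\delta_j$ be the larger of $\delta$ and the smoothness bound that $g_j$ inherits. Then
$$N\le n+n/\lambda,\qquad\delta\le\delta_j\le\lambda\delta,\qquad\sum_j\ln(\delta_j/\delta)\le\sum_j(\delta_j-\delta)/\delta\le n.\tag{2.1}$$

Let $\beta\in(0,1)$ be an absolute constant, fixed in Appendix A.4, and set
$$m=\lceil4\kappa\rceil,\quad\eta=1/m,\quad H=\lfloor\lambda\rfloor,\quad b=mH,\quad P_j=\lfloor4m\ln(\beta\lambda/\delta_j)\rfloor.$$
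We take $\lambda_0$ large enough that $3b\le P_j\le5b$.

Each piece has an independent **clock**. The gaps between its rings are independent copies of
$$\tau_j=P_j-X+Y.\tag{2.2}$$
To draw the jitter $X$, first draw $I\in\{1,\dots,H\}$ with
$$\mathbb P(I=i)\propto i^{-3}+H^{-1/2}i^{-3/2},\tag{2.3}$$
and then draw $X$ uniformly from $\{0,\dots,mI-1\}$. The variable $Y$ is independent of $(I,X)$, with $\mathbb P(Y=y)=\eta(1-\eta)^y$ for integers $y\ge0$.

For an age $a\ge1$, define the refresh and sampling probabilities
$$r_j(a)=\mathbb P(\tau_j=a\mid\tau_j\ge a),\qquad p_j(a)=\max\{r_j(a),\eta/\lambda^2\}.$$
At step $t$, the age of clock $j$ is $t$ minus the time of its last ring before $t$. Write $r_{j,t}$ and $p_{j,t}$ for the two probabilities at that age.

The clocks are driven by independent uniform variables $\omega_{j,t}\in[0,1]$, for $t\ge-Hb$. Clock $j$ rings at step $t$ when $\omega_{j,t}\le r_{j,t}$. Every clock starts with a ring at time $-Hb-1$. Running the clocks at negative times requires no oracle calls.

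> **Algorithm 1: Staggered Prox-SAGA**
>
> 1. Set $T=\lceil4m\ln(\lambda^4/\epsilon)\rceil$, and $y_{j,0}=\nabla g_j(x_0)$ for all $j$.
> 2. For $t=0,\dots,T+m-1$, compute
> $$G_t=\sum_jy_{j,t}+\sum_{j:\ \omega_{j,t}\le p_{j,t}}\frac{\nabla g_j(x_t)-y_{j,t}}{p_{j,t}},\qquad x_{t+1}=\operatorname{prox}_{\eta\psi}(x_t-\eta G_t).$$
> Set $y_{j,t+1}=\nabla g_j(x_t)$ if clock $j$ rings at step $t$, and $y_{j,t+1}=y_{j,t}$ otherwise.
> 3. Output $\hat x=\frac1m\sum_{t=T}^{T+m-1}x_t$.

The estimator is the usual one for SAGA with nonuniform sampling (Defazio et al. 2014; Qian et al. 2019). What changes is the sampling law. Since $r_{j,t}\le p_{j,t}$, a refresh reuses a gradient already computed for $G_t$.

**Theorem 1 (Complexity of Staggered Prox-SAGA).** *There are absolute constants $\beta,C,\lambda_0$ with the following property. Let Assumptions 1 and 2 hold, with $\kappa\ge1$ and $\lambda=\ln(n/\kappa)\ge\lambda_0$. For every $\epsilon\in(0,1)$, Algorithm 1 satisfies (1.2), and its expected number of oracle calls is at most*
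$$\frac{n\ln(1/\epsilon)}{\lambda+\ln\lambda-C}+Cn.\tag{2.4}$$

The proof is in Appendix A.

**Remark 1.** The algorithm stores $\mathcal O(n)$ gradients and takes $\mathcal O(\kappa\ln(\lambda/\epsilon))$ proximal steps. It does not need to know $\Delta$.

### 2.1 Optimality

The lower bound lets the algorithm choose its indices, query points, stopping time and output as arbitrary measurable functions of its random coins and all earlier answers.

**Theorem 2 (Lower complexity bound).** *There are absolute constants $C,\lambda_0$ with the following property. Let $\kappa=L/\mu\ge2$, $\lambda=\ln(n/\kappa)\ge\lambda_0$ and $\epsilon\in(0,1)$. Suppose a randomized algorithm satisfies (1.2) whenever $\psi=0$ and every $f_i$ is $L$-smooth and $\mu$-strongly convex. Then on some such problem its expected number of oracle calls is at least*
$$\frac{n\ln(1/\epsilon)}{\lambda+\ln\lambda+C}-Cn.\tag{2.5}$$

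The proof is in Appendix B. It uses separate blocks of variables, as in Lan and Zhou (2018), and random directions hidden by flat regions, as in Woodworth and Srebro (2016).

The closest construction is that of Peng et al. (2026) for nonconvex components. They spread each hidden direction over the components and join geometrically shrinking stages by smooth gates, so that a stage costs a constant fraction of a pass. Our gates open only after a fraction $1-\gamma$ of a group has been queried, and this costs only a factor $\gamma$ in the contraction. The choice $\gamma=1/\lambda$ matches Theorem 1.

## 3 Why are staggered refreshes faster?

This section is heuristic, and the proofs do not rely on it. Measure time $s$ in passes, and let $E(s)$ be the error. The attainable error is roughly the total squared error of the stored gradients. If all of them were computed one pass ago, cocoercivity gives
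$$E(s)\approx\delta E(s-1).$$
This is a contraction of $\delta=\kappa/n$ per pass.

Now suppose the refreshes are spread evenly over the pass, and each refreshed component carries an average share of the error. Then
$$E(s)\approx\delta\int_{s-1}^sE(u)\,du.$$
Substituting $E(s)=e^{-\Lambda s}$ gives $e^\Lambda\approx\Lambda/\delta$, so $\Lambda\approx\lambda+\ln\lambda$. Only the oldest $1/\lambda$ fraction of the table matters.

The difficulty is the assumption of an average share. Cocoercivity bounds only the sum of the component errors. A nearly periodic schedule is predictable, and the iterate carries information about it. The objective could therefore place the whole error on the components that are due next, which would cancel the gain.

Two facts prevent this. First, each piece is only about $\delta$-smooth, so information about its own clock initially affects only a $\delta^{\Omega(1)}$ part of the error. Second, the heavy-tailed jitter makes such information expire. After $l$ passes the phase of a clock is spread over a fraction $(l/\lambda)^2$ of the period, although the jitter shortens the mean period by only a fraction $\mathcal O(1/\lambda)$. The informed part of the error then grows by a total factor of the form
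$$\prod_{l\ge1}\Big(1+\frac{c^2\lambda^2}{l^2}\Big)\le e^{\pi c\lambda}=\delta^{-\pi c}.$$
For small $c$, it stays negligible.

## 4 Nonconvex Components

Hannah et al. (2018) also obtained a logarithmic speedup without Assumption 2, and left its optimality open. For $\kappa\le\sqrt n$, Peng et al. (2026) established the order $n+n\ln(1/\epsilon)/(1+\ln(\sqrt n/\kappa))$ for randomized algorithms. This again determines the contraction only up to a power. Our arguments determine it up to a constant factor.

**Theorem 3.** *Consider the problems satisfying Assumption 1 with $L_i=L$ and $\kappa=L/\mu\ge4$. Redefine $\delta=\kappa^2/n$ and $\lambda=\ln(1/\delta)$, and suppose $\lambda\ge\lambda_0$. Then the least worst-case expected number of calls needed for (1.2) lies between (2.5) and (2.4). Hence the optimal contraction per pass is*
$$\Theta\Big(\frac{\kappa^2}{n\ln(n/\kappa^2)}\Big).$$
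*The upper bound is attained by Algorithm 1 with $N=n$, $g_j=f_j/n$, $\delta_j=\delta$ and $m=\lceil4\kappa^2\rceil$, after normalizing to $\mu=1$.*

The proof is in Appendix C.

## References

- Y. Arjevani and O. Shamir (2016). Dimension-free iteration complexity of finite sum optimization problems. *NeurIPS*.
- I. Benjamini, G. Kalai and O. Schramm (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.
- I. Benjamini, R. Pemantle and Y. Peres (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.
- A. Defazio, F. Bach and S. Lacoste-Julien (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Y. Han, G. Xie and Z. Zhang (2024). Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*; arXiv:2103.08280.
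- R. Hannah, Y. Liu, D. O'Connor and W. Yin (2018). Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786.
- R. Johnson and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- G. Lan and Y. Zhou (2018). An optimal randomized incremental gradient method. *Math. Program.* 171.
- Y. Peng, Z. Tang and W. Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- X. Qian, Z. Qu and P. Richtárik (2019). SAGA with arbitrary sampling. arXiv:1901.08669.
- C. Song, Y. Jiang and Y. Ma (2020). Variance reduction via accelerated dual averaging for finite-sum optimization. arXiv:2006.10281.
- B. Woodworth and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A Upper Complexity Bound for Convex Components

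For the analysis, let Algorithm 1 run forever. The constants in Lemmas 1–5 are absolute and do not depend on $\beta$. The threshold $\lambda_0$ is chosen after $\beta$.

**Block** $i$ consists of the steps $ib\le t<(i+1)b$. Put $w_t=e^{\eta t/4}$. For a sequence $(a_t)_{t\ge0}$, write
$$[a]_i=\eta\sum_{t\in\text{block }i}w_ta_t\quad(i\ge0),\qquad[a]_i=0\quad(i<0).$$
Let $\mathbb E_{j,h}$ average over $(\omega_{j,t})_{t\ge hb}$, with all other variables fixed. These operators are commuting orthogonal projections in $L^2$.

### A.1 The clocks

The weights in (2.3) sum to a number between $1$ and $4$. Hence $\mathbb EI\le4$ and $\mathbb EX\le2m$. Since $Y$ is memoryless, $\mathbb P(\tau_j=a)=\eta\,\mathbb P(P_j-X\le a\le\tau_j)$. Therefore
$$r_j(a)\le\eta,\quad\text{with equality for }a\ge P_j.\tag{A.1}$$
In particular, given any past, the wait until the next ring is stochastically at most $P_j+Y$. Also, every gap exceeds $2b$.

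The first lemma bounds a predictability profile in the sense of Benjamini, Pemantle and Peres (1998).

**Lemma 1.** *If $t$ is in block $i\ge0$ and $0\le l\le H$, then*
$$\mathbb E_{j,i-l+1}\,r_{j,t}\le\frac{C_1\eta\lambda}{(l+1)^2}.$$

*Proof.* For $l\le12$, use (A.1). Otherwise put $s=(i-l+1)b$ and $k=\lfloor(l-1)/6\rfloor-1$. Then $(l+1)/20\le k\le H$ and $t-s\ge6(k+1)b$.

Condition on the clock before time $s$. We must bound the probability that it rings at $t$. Let $u_0<u_1<\cdots$ be its rings from time $s$ on. With independent copies $Y_0,\dots,Y_k$ of $Y$, the bound $P_j\le5b$ and Markov's inequality give
$$\mathbb P(u_k\ge t)\le\mathbb P\big(Y_0+\dots+Y_k\ge(k+1)b\big)\le1/H.$$
The event $u_k\ge t$ is determined before step $t$. By (A.1), the probability that it occurs and the clock rings at $t$ is at most $\eta/H$.

It remains to bound the probability that $t\in\{u_{k+1},u_{k+2},\dots\}$. Represent the gaps after $u_0$ as in (2.2). Among the first $k$ gaps, select the first with the largest value $I_{\max}$ of $I$. Condition on $u_0$ and on all variables in these representations except the $X$ of the selected gap.

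This $X$ is uniform on $mI_{\max}\le b$ consecutive integers. It translates all of $u_{k+1},u_{k+2},\dots$ together, and these rings are more than $2b$ apart. So at most one value of $X$ puts one of them at $t$. The probability in question is at most $\eta\,\mathbb E[1/I_{\max}]$.

For real $1\le z\le H/2$, summing (2.3) over $[z,2z]$ gives $\mathbb P(I\ge z)\ge(Hz)^{-1/2}/24$. Thus
$$\mathbb E\frac1{I_{\max}}=\int_0^1\mathbb P(I_{\max}<1/y)\,dy\le\frac2H+\int_0^\infty e^{-k\sqrt{y/H}/24}\,dy\le\frac{CH}{k^2}.$$
Since $1/H\le H/k^2$, adding the two bounds proves the lemma. ∎

The next lemma bounds the weighted variance that one stored gradient causes during its lifetime.

**Lemma 2.** *Let $W_j(A)=\sum_{a=1}^Aw_a\mathbb P(\tau_j\ge a)/p_j(a)$. Then*
$$\eta^2\delta_jW_j(\infty)\le C\beta\lambda,\qquad\eta^2\delta_jW_j(b)\le1/4.$$

*Proof.* Since $p_j\ge\eta/\lambda^2$, the second quantity is at most $\lambda^4e^{-3\lambda/4}\le1/4$.

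For the first, note that $w_{P_j}\le\beta\lambda/\delta_j$. It suffices to show that each of three ranges of $a$ contributes at most $Cm^2w_{P_j}$ to $W_j(\infty)$.

- The range $a\le P_j-b+m$ contributes at most $Cm^2\lambda^2e^{-H/4}w_{P_j}$, again because $p_j\ge\eta/\lambda^2$.
- Let $a=P_j-z$ with $0\le z<b-m$, and put $i=\lfloor z/m\rfloor+2\le H$. For $0\le y<m$, we have $\mathbb P(X=z+y)\ge\mathbb P(I=i)/(mi)\ge1/(4mi^4)$. Also $\mathbb P(Y<m)\ge1/2$. Hence $p_j(a)\ge\mathbb P(\tau_j=a)\ge1/(8mi^4)$. This range contributes at most
$$8mw_{P_j}\sum_{z\ge0}e^{-z/(4m)}(2+z/m)^4\le Cm^2w_{P_j}.$$
- For $a>P_j$, we have $p_j(a)=\eta$ and $\mathbb P(\tau_j\ge a)\le e^{-\eta(a-P_j)}$. The resulting geometric series is at most $Cm^2w_{P_j}$. ∎

### A.2 Comparing two runs

Let $\xi_{t+1}=(x_t-x_{t+1})/\eta-G_t\in\partial\psi(x_{t+1})$, and put $\zeta=\sqrt\delta$. We compare the algorithm with a primed run of one of the following types. Each comes with a set $R\subseteq\{1,\dots,N\}$.

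- **Type $*$** is the stationary run. It has $x_t'=x^*$, $y_{j,t}'=\nabla g_j(x^*)$, $G_t'=-\xi_t'=\nabla f(x^*)$ and $R=\emptyset$.
- **Type $h$**, for an integer $h\ge-H$, is a perturbed run. Put each $j$ in $R$ independently with probability $\zeta$. Form $\omega'$ by replacing every $\omega_{j,t}$ with $j\in R$ and $t\ge hb$ by a fresh independent variable. Run Algorithm 1 from $x_0$ using $\omega'$.

In type $h$, the array $\omega'$ has the law of $\omega$ and is independent of $R$. Resampling a small random set of inputs is the operation used to define noise sensitivity (Benjamini, Kalai and Schramm 1999).

For either type, define
$$d_t=x_t-x_t',\qquad Z_{j,t}=\nabla g_j(x_t)-\nabla g_j(x_t'),\qquad B_t=\langle\nabla f(x_t)-\nabla f(x_t'),d_t\rangle+\Psi_t.$$
Here $\Psi_t=\langle\xi_t-\xi_t',d_t\rangle$ for $t\ge1$, and $\Psi_0=(1+\kappa)\|d_0\|^2$.

Strong convexity of $F$, cocoercivity of $\nabla g_j$ and $\nabla f$, and monotonicity of $\partial\psi$ give
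$$\|d_t\|^2\le B_t,\quad\sum_j\frac{\|Z_{j,t}\|^2}{\delta_j}\le B_t,\quad\eta\|\nabla f(x_t)-\nabla f(x_t')\|^2\le\frac{B_t}4,\quad0\le2\eta\Psi_t\le B_t.\tag{A.2}$$
Smoothness and convexity of the $g_j$, together with $-\nabla f(x^*)\in\partial\psi(x^*)$, give
$$\sum_j\frac{\|\nabla g_j(x_0)-\nabla g_j(x^*)\|^2}{\delta_j}\le2\big(f(x_0)-f(x^*)-\langle\nabla f(x^*),x_0-x^*\rangle\big)\le2\Delta.\tag{A.3}$$

For a comparison of type $c$, put
$$Q_t^c=\mathbb EB_t,\qquad J_t^c=m\,\mathbb E\sum_{j\notin R}r_{j,t}\frac{\|Z_{j,t}\|^2}{\delta_j}.$$
The quantity $J_t^c$ measures the discrepancy being written into the table. By (A.1) and (A.2), $J_t^c\le Q_t^c$. Finally, put
$$V_{j,t}=\frac{\|\nabla g_j(x_t)-y_{j,t}\|^2}{p_{j,t}},\qquad A_t=Q_t^*+\eta\,\mathbb E\sum_jV_{j,t}.$$
All these expectations are finite, because only finitely many trajectories are possible up to any given time.

**Lemma 3.** *For $k\ge0$ and $-H\le h\le k$,*
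$$\sum_{i\le k}[A]_i\le C\lambda^3\Delta+C_2\beta\lambda\sum_{i<k}[J^*]_i,\tag{A.4}$$
$$[Q^h]_k\le C_2\beta\lambda\sum_{i=h}^{k-1}[J^h]_i+4\zeta\sum_{i=h}^k[A]_i.\tag{A.5}$$

*Proof.* Fix a type and drop its superscript. For type $*$, put $i_0=0$ and $e_t=0$. For type $h$, put $i_0=\max\{h,0\}$ and $e_t=2\zeta A_t$. In the latter case, the two runs have equal iterates and tables up to time $i_0b$. We consider only $t\ge i_0b$. Define
$$U_t=\|d_t\|^2+2\eta\Psi_t\le2B_t,\qquad\sigma_t=2\eta\,\mathbb E\sum_{j\notin R}\frac{\|y_{j,t}-y_{j,t}'\|^2}{p_{j,t}}.$$

*One step.* Given $R$ and the past, $G_t-G_t'$ has mean $\nabla f(x_t)-\nabla f(x_t')$. The sampling decisions are shared for $j\notin R$ and independent for $j\in R$. So the conditional variance is at most
$$\sum_{j\notin R}\frac{\|Z_{j,t}-(y_{j,t}-y_{j,t}')\|^2}{p_{j,t}}+\sum_{j\in R}(V_{j,t}+V_{j,t}').$$
Each of $\omega$ and $\omega'$ is independent of $R$, so $\eta$ times the expectation of the last sum is at most $e_t$. Moreover,
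$$2\eta\sum_j\|Z_{j,t}\|^2/p_{j,t}\le2\lambda^3\delta B_t\le B_t/4.$$
Together with (A.2), this gives $\eta\,\mathbb E\|G_t-G_t'\|^2\le Q_t/2+\sigma_t+e_t$. For type $*$, the same estimate gives $A_t\le2Q_t+\sigma_t$.

Square the identity $d_{t+1}+\eta(\xi_{t+1}-\xi_{t+1}')=d_t-\eta(G_t-G_t')$ and take expectations. This yields
$$\mathbb EU_{t+1}\le\mathbb EU_t-\tfrac32\eta Q_t+\eta\sigma_t+\eta e_t.$$
Multiply by $w_t$ and sum, using $(w_t-w_{t-1})\mathbb EU_t\le\eta w_tQ_t/2$:
$$\sum_{i=i_0}^k[Q]_i\le U_{i_0b}+\sum_{i=i_0}^k\big([\sigma]_i+[e]_i\big).\tag{A.6}$$
Here $U_{i_0b}=0$ for type $h$, and $U_0\le2\|d_0\|^2\le4\Delta$ for type $*$.

*The table.* Suppose clock $j\notin R$ rings at time $u\ge0$. The table difference becomes $Z_{j,u}$, and the next gap is independent of the past. This entry is still in use at step $u+a$ with probability $\mathbb P(\tau_j\ge a)$. Its contribution to $\sum_{i\le k}[\sigma]_i$ is therefore at most
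$$2\eta^2w_u\,\mathbb E\big[\mathbf 1_{j\notin R}\,r_{j,u}\|Z_{j,u}\|^2\big]\,W_j(\infty).$$
If $u$ is in block $k$, we may replace $W_j(\infty)$ by $W_j(b)$.

The initial entries contribute only for type $*$. Such an entry is in use at step $t$ with probability at most $(1-\eta)^{(t-P_j)_+}$. Its contribution is at most
$$2\eta^2\cdot m\lambda^2\cdot Cmw_{P_j}\|Z_{j,0}\|^2\le C\lambda^3\|Z_{j,0}\|^2/\delta_j.$$
By (A.3), Lemma 2 and $J_t\le Q_t$, we conclude that
$$\sum_{i=i_0}^k[\sigma]_i\le C\lambda^3\Delta\,\mathbf 1_{\text{type }*}+C\beta\lambda\sum_{i=i_0}^{k-1}[J]_i+\tfrac12[Q]_k.\tag{A.7}$$

Substitute (A.7) into (A.6) and absorb $\frac12[Q]_k$. For type $h$, this gives (A.5). For type $*$, it bounds $\sum_i[Q]_i$, and then (A.7) bounds $\sum_i[\sigma]_i$. Since $A_t\le2Q_t+\sigma_t$, (A.4) follows. ∎

### A.3 Decoupling a gradient from its clock

We now bound the dependence of each component gradient on its own clock. A single perturbed run controls this dependence for all $N$ pieces together.

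**Lemma 4.** *For $t\ge0$ and $h\ge-H$,*
$$\sum_j\frac{\mathbb E\|(\mathrm{Id}-\mathbb E_{j,h})\nabla g_j(x_t)\|^2}{\delta_j}\le Q_t^h+2\lambda\zeta A_t.$$

*Proof.* Take the comparison of type $h$. Write $x=x_t$, $x'=x_t'$ and $\bar x=\big(\prod_{j\in R}\mathbb E_{j,h}\big)x$. Given $R$ and the variables that are not resampled, $x$ and $x'$ are IID with mean $\bar x$. By cocoercivity,
$$\begin{aligned}\sum_j\frac{\mathbb E\|\nabla g_j(x)-\nabla g_j(\bar x)\|^2}{\delta_j}&\le\mathbb E\langle\nabla f(x)-\nabla f(\bar x),x-\bar x\rangle\\&=\tfrac12\mathbb E\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le\tfrac12Q_t^h.\end{aligned}\tag{A.8}$$

Next use the orthogonal decomposition of Efron and Stein (1981):
$$x-x^*=\sum_{S\subseteq\{1,\dots,N\}}x_S,\qquad x_S=\prod_{j\in S}(\mathrm{Id}-\mathbb E_{j,h})\prod_{j\notin S}\mathbb E_{j,h}\,(x-x^*).$$
The vector $(\mathrm{Id}-\mathbb E_{j,h})\bar x$ is the sum of those $x_S$ with $j\in S$ and $S\cap R=\emptyset$. Averaging over $R$ gives
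$$\sum_j\mathbb E\|\bar x-\mathbb E_{j,h}\bar x\|^2=\sum_S|S|(1-\zeta)^{|S|}\,\mathbb E\|x_S\|^2\le\frac{\mathbb E\|x-x^*\|^2}\zeta\le\frac{A_t}\zeta.\tag{A.9}$$

For fixed $R$, the vector $\nabla g_j(\mathbb E_{j,h}\bar x)$ lies in the range of the projection $\mathbb E_{j,h}$. Hence
$$\begin{aligned}\mathbb E\|(\mathrm{Id}-\mathbb E_{j,h})\nabla g_j(x)\|^2&\le\mathbb E\|\nabla g_j(x)-\nabla g_j(\mathbb E_{j,h}\bar x)\|^2\\&\le2\mathbb E\|\nabla g_j(x)-\nabla g_j(\bar x)\|^2+2\delta_j^2\,\mathbb E\|\bar x-\mathbb E_{j,h}\bar x\|^2.\end{aligned}$$
Divide by $\delta_j$ and sum. Then apply (A.8), (A.9) and $\delta_j\le\lambda\zeta^2$. ∎

**Lemma 5.** *Let $t$ be in block $i\ge0$, and let $0\le l\le H$. Put*
$$\Xi_t^l=\sum_{k=0}^l\frac{2^{l-k}}{(k+1)^2}\big(Q_t^{i-k}+\lambda\zeta A_t\big).$$
*For every type $c$,*
$$J_t^c\le C_3\lambda\Big(\frac{Q_t^c}{(l+1)^2}+\Xi_t^l\Big).$$
*In particular, $J_t^{i-l}\le2C_3\lambda\,\Xi_t^l$.*

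*Proof.* Condition on $R$, fix $j\notin R$, and write $Z=Z_{j,t}$. Since $\mathbb E_{j,i+1}Z=Z$, we have
$$Z=\mathbb E_{j,i-l}Z+\sum_{k=0}^lZ^{(k)},\qquad Z^{(k)}=(\mathbb E_{j,i-k+1}-\mathbb E_{j,i-k})Z.$$
By the Cauchy–Schwarz inequality,
$$\|Z\|^2\le2\|\mathbb E_{j,i-l}Z\|^2+4\sum_{k=0}^l2^{l-k}\|Z^{(k)}\|^2.$$

The vector $Z^{(k)}$ does not depend on the variables averaged by $\mathbb E_{j,i-k+1}$. Likewise, $\mathbb E_{j,i-l}Z$ does not depend on those averaged by $\mathbb E_{j,i-l+1}$. Multiply by $mr_{j,t}$ and apply Lemma 1 to each term:
$$m\,\mathbb E[r_{j,t}\|Z\|^2]\le C_1\lambda\Big(\frac{2\,\mathbb E\|Z\|^2}{(l+1)^2}+4\sum_{k=0}^l\frac{2^{l-k}}{(k+1)^2}\mathbb E\|Z^{(k)}\|^2\Big).$$

Furthermore,
$$\mathbb E\|Z^{(k)}\|^2\le\mathbb E\|(\mathrm{Id}-\mathbb E_{j,i-k})Z\|^2\le4\,\mathbb E\|(\mathrm{Id}-\mathbb E_{j,i-k})\nabla g_j(x_t)\|^2.$$
The last inequality is immediate for type $*$. For a perturbed run, it holds because $\omega'$ has the law of $\omega$ and shares its $j$th row. The right side does not depend on $R$.

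Divide by $\delta_j$, sum over $j\notin R$, and average over $R$. The claim follows from (A.2) and Lemma 4. ∎

### A.4 Proof of Theorem 1

We may assume $C_2,C_3\ge1$. Fix $\beta$ by $2C_2C_3\beta=1/400$, and put
$$\Gamma=2C_2C_3\beta\lambda^2=(\lambda/20)^2,\qquad D=\lfloor\lambda/10\rfloor.$$

*Accuracy.* Fix a last block $i_{\max}$. For $0\le l\le D$, define
$$S=\sum_{i=0}^{i_{\max}}[A]_i,\qquad S_l=\sum_{i=0}^{i_{\max}}[Q^{i-l}]_i,\qquad v_l=2^{-l}(S_l+\lambda\zeta S).$$
Then
$$\sum_{i=0}^{i_{\max}}[\Xi^l]_i=2^l\sum_{k=0}^l\frac{v_k}{(k+1)^2}.$$

Apply (A.5) in block $i$ with $h=i-l$. For $0\le l'<l$, Lemma 5 bounds $[J^h]_{h+l'}$ by $2C_3\lambda[\Xi^{l'}]_{h+l'}$. Sum over $i$ and use $l+1\le\lambda$:
$$S_l\le\Gamma\sum_{l'<l}2^{l'}\sum_{k\le l'}\frac{v_k}{(k+1)^2}+4\lambda\zeta S.$$
It follows that
$$v_l\le5\lambda\zeta S+\Gamma\sum_{k<l}\frac{v_k}{(k+1)^2}.$$
The discrete Gronwall inequality and the product formula for $\sinh$ now give
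$$v_l\le5\lambda\zeta S\prod_{k\ge1}\Big(1+\frac\Gamma{k^2}\Big)=5\lambda\zeta S\,\frac{\sinh(\pi\sqrt\Gamma)}{\pi\sqrt\Gamma}\le5\lambda\zeta S\,e^{\pi\lambda/20}.$$

Combine (A.4) with Lemma 5 for $c=*$ and $l=D$. Since $\sum_{k\ge1}k^{-2}\le2$,
$$S\le C\lambda^3\Delta+\Big(\frac\Gamma{(D+1)^2}+10\,\Gamma\lambda\zeta\,2^De^{\pi\lambda/20}\Big)S.$$
The first term in parentheses is at most $1/4$. For the second, $\zeta=e^{-\lambda/2}$ and $2^De^{\pi\lambda/20}\le e^{\lambda/4}$, so it too is at most $1/4$ when $\lambda_0$ is large.

Hence $S\le2C\lambda^3\Delta\le\lambda^4\Delta$, for every $i_{\max}$. For $t\ge1$, convexity of $F$ gives
$$\mathbb E[F(x_t)-F(x^*)]\le\mathbb E\langle\nabla f(x_t)+\xi_t,x_t-x^*\rangle=Q_t^*\le A_t.$$
Therefore
$$\mathbb E[F(\hat x)-F(x^*)]\le\eta\sum_{t=T}^{T+m-1}A_t\le\frac{\lambda^4\Delta}{w_T}\le\epsilon\Delta.$$

*Oracle calls.* Put $T'=T+m$ and $\Lambda=\lambda+\ln\lambda+\ln\beta-1$. Then
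$$\mathbb E\tau_j\ge P_j-2m\ge4m\big(\Lambda-\ln(\delta_j/\delta)\big).$$
The gaps of clock $j$ that begin in $[0,T')$ have expected total length at most $T'+P_j+m$. By Wald's identity, the expected number of rings in this interval is at most $T'/\mathbb E\tau_j+2$. The expected number of further samples of piece $j$ is at most $T'\eta/\lambda^2$.

For $0\le z\le\ln\lambda\le\Lambda/2$, we have $1/(\Lambda-z)\le(1+2z/\Lambda)/\Lambda$. By (2.1), the expected number of calls, including initialization, is at most
$$3N+\frac{T'}{4m}\Big(\frac{N+2n/\Lambda}\Lambda+\frac{4N}{\lambda^2}\Big)\le6n+\big(\ln(1/\epsilon)+4\ln\lambda+1\big)\frac n\Lambda\Big(1+\frac C\lambda\Big).$$
Finally, $\Lambda/(1+C/\lambda)\ge\lambda+\ln\lambda-C'$ for an absolute constant $C'$. This proves (2.4). ∎

## B Lower Complexity Bound for Convex Components

We first build a hard problem for one group of $k$ components. Apart from $n,\kappa,\delta,\lambda,\epsilon$, the notation is independent of Appendix A.

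Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\chi(y)=\varphi(\|y\|^2)$. The first two derivatives of $\chi$ are bounded independently of the dimension. Hence there is an absolute constant $C_0\ge1$ such that the function
$$(y,z)\mapsto\chi(y)\chi(z)\langle v,z\rangle\tag{B.1}$$
has Hessian of operator norm at most $C_0\|v\|$.

**Lemma 6.** *Let $k,M\ge1$ be integers, let $0<\gamma\le1/2$, and let $\ell>0$ satisfy $k\ell^2\le1/4$. Put $\theta=\ell\sqrt{\gamma k}/(4C_0)$. There is a finitely supported distribution on tuples of smooth functions $u_1,\dots,u_k$ with the following properties, where $\Phi=\frac12\|x\|^2+\sum_iu_i$.*

1. *Everywhere, $\|\nabla^2u_i\|\le\ell$ and $\|\nabla^2\sum_iu_i\|\le1/2$.*
2. *$\Phi(0)-\min\Phi=k$.*
3. *Consider any randomized algorithm with value and gradient access to the $u_i$. With probability at least $1-\gamma$, it makes more than $(1-\gamma)kM$ calls or returns $\hat x$ with $\Phi(\hat x)-\min\Phi\ge k\theta^{2M}$.*

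*Proof.* Write $x=(x_1,\dots,x_M)$ with $x_s\in\mathbb R^{k\times d}$, and call $s$ the level. Draw independent uniform indices $\sigma_{s,i}\in\{1,\dots,d\}$. Let $e_{s,i}$ be the unit vector at position $(i,\sigma_{s,i})$. Put
$$c_s=\theta^{s-1}\sum_ie_{s,i},\qquad R_s=\tfrac12\theta^{s-1}\sqrt{\gamma k},$$
and define
$$u_i(x)=-\langle e_{1,i},x_1\rangle-\sum_{s=1}^{M-1}\theta^s\,\chi\Big(\frac{x_s-c_s}{R_s}\Big)\chi\Big(\frac{x_{s+1}}{R_s}\Big)\langle e_{s+1,i},x_{s+1}\rangle.\tag{B.2}$$

*Smoothness.* By (B.1), each summand has Hessian norm at most $C_0\theta^s/R_s=\ell/2$. Summands whose indices have the same parity involve disjoint variables, so $\|\nabla^2u_i\|\le\ell$. Summing over $i$ replaces $e_{s+1,i}$ by a vector of norm $\sqrt k$. The same argument then gives the bound $\ell\sqrt k\le1/2$.

*The minimizer.* We have $\|c_{s+1}\|/R_s=\ell\sqrt k/(2C_0)\le1/4$. So all cutoffs equal $1$ near $c=(c_1,\dots,c_M)$, and there $\Phi(x)=\frac12\|x\|^2-\langle c,x\rangle$. Since $\Phi$ is $\frac12$-strongly convex, $c$ is its minimizer.

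The initial gap is $\|c\|^2/2\le k$, and it does not depend on the hidden indices. Using $\theta^2\le\gamma/64$, we get
$$\|x_M-c_M\|\ge R_M\quad\Longrightarrow\quad\frac{\Phi(x)-\Phi(c)}{\Phi(0)-\Phi(c)}\ge\frac{R_M^2}{4k}=\frac{\gamma\theta^{2M-2}}{16}\ge\theta^{2M}.\tag{B.3}$$

*A simulated oracle.* We disclose the hidden indices gradually. A level becomes *complete* once more than $(1-\gamma)k$ of its indices have been disclosed. At that moment we disclose the rest of that level.

On a query $(i,x)$, let $s$ be the first incomplete level. Disclose $\sigma_{s,i}$, and answer using (B.2) with summands $s,\dots,M-1$ deleted. This answer depends only on the query and the disclosed indices.

Run the algorithm against this oracle for at most $(1-\gamma)kM$ calls. Completing a level takes more than $(1-\gamma)k$ calls, so level $M$ stays incomplete.

Call a query point or output *lucky* if, in some level, its $2k$ largest coordinates include the position of a currently undisclosed index. Ties are broken by a fixed rule. Given the algorithm's coins and the disclosures so far, the undisclosed indices are still independent and uniform. Hence the probability of any lucky point is at most $(kM+1)\,2kM/d$. Choose $d$ so that this is at most $\gamma$.

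*Agreement with the true oracle.* Suppose $x$ is not lucky and $\|x_s-c_s\|<R_s$. Fewer than $\gamma k$ coordinates of $x_s-c_s$ have absolute value at least $\theta^{s-1}/2$. Thus fewer than $2k$ coordinates of $x_s$ exceed $\theta^{s-1}/2$, and more than $(1-\gamma)k$ of these are hidden positions. They must all have been disclosed, so level $s$ is complete.

Consequently, a point that is not lucky satisfies $\|x_s-c_s\|\ge R_s$ at every incomplete level. All deleted summands vanish there, together with their gradients. If no point is lucky, the simulated and true interactions therefore coincide, and (B.3) applies to any output produced within the budget.

Finally, replace $u_i(x)$ by $a^2u_i(x/a)$, choosing the constant $a$ so that the initial gap equals $k$. This preserves the Hessian bounds and the relative errors. ∎

**Proof of Theorem 2.** Normalize to $\mu=1$ and $x_0=0$, and put $\gamma=1/\lambda$. Partition the $n$ indices into groups $G$ whose sizes satisfy
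$$\lceil1/\delta\rceil\le k_G<2\lceil1/\delta\rceil.$$
Give each group its own variable $x_G$ and an independent instance of Lemma 6, with $\ell=1/(5k_G)$ and a common $M$ chosen below. For $i\in G$, set
$$f_i(x)=\tfrac12\|x\|^2+n\Big(\frac{\|x_G\|^2}{8k_G}+\frac54u_i(x_G)\Big).$$
The Hessian of the expression in parentheses has eigenvalues in $[0,1/(2k_G)]$. So $f_i$ is $1$-strongly convex, and its smoothness constant is at most $1+\kappa/2\le\kappa$. Moreover, $F=\frac54\sum_G\Phi_G$.

Every group has $\theta^2\ge\vartheta:=c\delta/\lambda$, for an absolute constant $c\in(0,1)$. Take
$$M=\Big\lfloor\frac{\ln(\gamma/\epsilon)}{\ln(1/\vartheta)}\Big\rfloor\ge\frac{\ln(1/\epsilon)}{\lambda+\ln\lambda+\ln(1/c)}-2.\tag{B.4}$$
If $M<1$, then (2.5) is trivial. Otherwise $\theta^{2M}\ge\epsilon/\gamma$ in every group.

Let $e_G=(\Phi_G(\hat x_G)-\min\Phi_G)/k_G$. Averaging (1.2) over the random instance gives $\sum_Gk_G\,\mathbb Ee_G\le\epsilon n$. By Markov's inequality,
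$$\sum_Gk_G\,\mathbb P(e_G\ge\epsilon/\gamma)\le\gamma n.$$

A call to $f_i$ can be simulated by one call to $u_i$. Treating the other groups as private randomness, we may apply Lemma 6 to $G$. It shows that $G$ receives more than $(1-\gamma)k_GM$ calls with probability at least $1-\gamma-\mathbb P(e_G\ge\epsilon/\gamma)$. The expected total number of calls is therefore at least
$$(1-\gamma)(1-2\gamma)\,nM\ge(1-3/\lambda)\,nM.$$
By (B.4), this is at least (2.5) for a suitable $C$. Some instance in the finite support attains this average. ∎

## C Nonconvex Analysis

**Proof of Theorem 3.** Normalize to $\mu=1$, and recall that now $\delta=\kappa^2/n$.

*Upper bound.* Each $\nabla g_j$ is $(\kappa/n)$-Lipschitz, and hence $\delta$-Lipschitz. For all $x,z$,
$$\sum_j\frac{\|\nabla g_j(x)-\nabla g_j(z)\|^2}\delta\le\|x-z\|^2.\tag{C.1}$$
Appendix A used convexity of the pieces only to obtain (A.2) and the final bounds in (A.3) and (A.8). We verify these directly.

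For (A.2), the bound $B_t\ge\|d_t\|^2$ follows from strong convexity of $F$ when $t\ge1$, and from the choice of $\Psi_0$ when $t=0$. The second inequality then follows from (C.1). The third holds because $\nabla f$ is $\kappa$-Lipschitz and $\eta\le1/(4\kappa^2)$. The fourth follows from
$$0\le\Psi_t\le B_t+\kappa\|d_t\|^2\le(1+\kappa)B_t.$$

By (C.1), the left side of (A.3) is at most $\|x_0-x^*\|^2\le2\Delta$. Likewise, the left side of (A.8) is at most
$$\mathbb E\|x-\bar x\|^2=\tfrac12\mathbb E\|x-x'\|^2\le\tfrac12Q_t^h.$$
Condition (2.1) is immediate. The rest of Appendix A applies unchanged and gives (2.4).

*Lower bound.* Apply Lemma 6 to a single group, with $k=n$, $\ell=\kappa/(4n)$ and $\gamma=1/\lambda$. Then $k\ell^2=\delta/16\le1/4$. Put $\psi=0$ and
$$f_i(x)=\|x\|^2+2n\,u_i(x).$$
Each $f_i$ has smoothness constant at most $2+\kappa/2\le\kappa$, and $F=2\Phi$ is $1$-strongly convex. Again $\theta^2\ge c\delta/\lambda$ for an absolute constant $c>0$. The argument from (B.4) onward gives (2.5). ∎
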